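# HIGHER-ORDER FITZPATRICK FUNCTIONS OF MONOTONE LINEAR RELATIONS AND THEIR SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fitzpatrick function of order $n$ encodes $n$-cyclic monotonicity. Bauschke, Borwein, and Wang computed it for the rotators of the Euclidean plane. We give a closed form, for every $n\ge3$, for every monotone linear relation on a real Banach space. It is expressed through one selfadjoint "angle operator".

We then ask when the function of order $n\geq3$ of a sum is the partial inf-convolution of the functions of the summands. For maximal monotone, $n$-cyclically monotone linear relations whose domains have a closed difference, this happens exactly when the relations satisfy a compatibility condition that does not depend on $n$. When the angles are less than $\pi/n$, we also find the best constant in a reverse inequality. Finally, for maximal monotone linear relations of angle less than $\pi/n$ on a reflexive space, we characterize the sum formula without any constraint qualification. This last result includes the classical order $n=2$.

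**Key words.** Angle-bounded operator, cyclic monotonicity, Fitzpatrick function, linear relation, maximal monotone operator, partial inf-convolution, rotator.

**AMS subject classifications.** 47H05, 47A06, 47B44, 90C25.

## 1. Introduction.

Our standing assumption is that

$$X\text{ is a real Banach space, with dual }X^*\text{ and pairing }\langle\cdot,\cdot\rangle. \tag{1.1}$$

An operator $A\colon X\to2^{X^*}$ is a *linear relation* if its graph $\operatorname{gra}A$ is a linear subspace of $X\times X^*$. For an integer $n\ge2$, it is *$n$-cyclically monotone* if

$$\sum_{i=1}^n\langle a_i-a_{i+1},a_i^*\rangle\ge0\quad\text{whenever }(a_1,a_1^*),\dots,(a_n,a_n^*)\in\operatorname{gra}A\text{ and }a_{n+1}=a_1. \tag{1.2}$$

The case $n=2$ is monotonicity. The following functions were introduced in [11] for $n=2$ and in [4] in general.

**Definition 1.1 (Fitzpatrick function of order $n$).** *For $(x,u)\in X\times X^*$, set*

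$$F_{A,n}(x,u)=\sup_{(a_i,a_i^*)\in\operatorname{gra}A}\ \sum_{i=1}^{n-2}\langle a_{i+1}-a_i,a_i^*\rangle+\langle x-a_{n-1},a_{n-1}^*\rangle+\langle a_1,u\rangle. \tag{1.3}$$

*We write $F_A=F_{A,2}$ and $G_{A,n}=F_{A,n}-\langle\cdot,\cdot\rangle$.*

For linear relations $A$ and $B$, splitting each $a_i^*$ in (1.3) shows that

$$F_{A+B,n}(x,u)\le\Phi_n(x,u):=\inf_{v+w=u}\big(F_{A,n}(x,v)+F_{B,n}(x,w)\big). \tag{1.4}$$

The *sum formula of order $n$* is the statement

$$F_{A+B,n}=\Phi_n. \tag{$S_n$}$$

Bauschke, Borwein, and Wang computed all the functions $F_{A,n}$ for planar rotators [5, Theorem 7.8]. They also proved $(S_2)$ for continuous linear monotone operators on a Hilbert space whose sum has a symmetric part with closed range [5, Corollary 5.6]. Later work extended both results.

Yao [16, Theorems 3.10 and 3.15] computed $F_{A,n}$ for *symmetric* maximal monotone linear relations on reflexive spaces. He proved $(S_n)$ for such relations when $\operatorname{dom}A-\operatorname{dom}B$ is closed. Vallée et al. [15, Proposition 9.4] obtained an operator recursion for $F_{A,n}$ when $A$ is an everywhere defined, strictly $n$-monotone linear map on a Hilbert space. For $(S_2)$, the closest result is Fact 1.3 below, and counterexamples without its closedness hypothesis appear in [7].

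*Our goal is to compute $F_{A,n}$ for all monotone linear relations and all $n\ge3$, and to use the result to decide when $(S_n)$ holds.*

We rely on three known results.

**Fact 1.2.** [11] *If $A$ is maximal monotone, then $F_A\ge\langle\cdot,\cdot\rangle$, with equality exactly on $\operatorname{gra}A$.*

**Fact 1.3.** ([8, Theorems 5.4 and 5.5]; see [6, Theorem 5.10] for the formula in reflexive spaces.) *Let $A$ and $B$ be maximal monotone linear relations such that $\operatorname{dom}A-\operatorname{dom}B$ is closed. Then $A+B$ is maximal monotone, $(S_2)$ holds, and the infimum defining $\Phi_2$ is attained.*

**Fact 1.4 (Brézis–Browder).** [9] *Let $X$ be reflexive, and let $A$ be a monotone linear relation with closed graph. Then $A$ is maximal monotone if and only if $A^*$ is monotone. Here $(x,u)\in\operatorname{gra}A^*$ means that $\langle x,v\rangle=\langle y,u\rangle$ for all $(y,v)\in\operatorname{gra}A$.*

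The paper is arranged as follows.

- Section 2 attaches an *angle* $\theta_A$ to a monotone linear relation, and an *angle operator* when $\theta_A<\pi/2$.
- Section 3 contains the *closed form* for $n\ge3$ (Theorem 3.4). No symmetry, maximality, boundedness, or reflexivity is needed, and the critical angle $\theta_A=\pi/n$ is included.
- Section 4 treats *sums* of maximal monotone, $n$-cyclically monotone linear relations, for $n\ge3$. If $\operatorname{dom}A-\operatorname{dom}B$ is closed or $A+B$ is surjective, then $(S_n)$ holds if and only if $A$ and $B$ are *coherent* (Theorem 4.5). It can therefore fail for two planar rotators. Theorem 4.8 measures the failure sharply, for angles less than $\pi/n$ under the closedness hypothesis.
- Section 5 *removes the constraint qualification*. It characterizes $(S_n)$ for every $n\ge2$ when $X$ is reflexive and both maximal monotone relations have angle less than $\pi/n$ (Theorem 5.2).

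Inner products and norms of auxiliary Hilbert spaces are written $(\cdot|\cdot)$ and $|\cdot|$.

## 2. The angle operator.

In this section, $A$ is a monotone linear relation. Subscripts $A$ are dropped when no confusion can arise.

**Definition 2.1 (angle).** *The* angle *$\theta_A$ is the least $\theta\in[0,\pi/2[$ such that*

$$|\langle y,u\rangle-\langle x,v\rangle|\le2\tan\theta\,\sqrt{\langle x,u\rangle\langle y,v\rangle}\quad\text{for all }(x,u),(y,v)\in\operatorname{gra}A. \tag{2.1}$$

*If such a $\theta$ exists, then $A$ is* angle-bounded. *Otherwise, $\theta_A=\pi/2$.*

For the rest of this section, let $A$ be angle-bounded. The form $\frac12(\langle y,u\rangle+\langle x,v\rangle)$ is a semi-inner product on $\operatorname{gra}A$. Factoring out its null space and completing gives a real Hilbert space $H=H_A$. The class of $(x,u)$ depends only on $x$, and we denote it by $jx$. Thus $j\colon\operatorname{dom}A\to H$ is linear with dense range.

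By (2.1), the form $\frac12(\langle y,u\rangle-\langle x,v\rangle)$ equals $(Kjx|jy)$ for a skew operator $K$ on $H$ with $\|K\|=\tan\theta_A$. Setting $T=\operatorname{Id}+K$, we obtain

$$\langle y,u\rangle=(Tjx|jy)\quad\text{and}\quad\langle x,u\rangle=|jx|^2\qquad\text{for }(x,u)\in\operatorname{gra}A,\ y\in\operatorname{dom}A. \tag{2.2}$$

The *angle operator* is $\Theta=\arctan\sqrt{K^*K}$. Its spectrum lies in $[0,\theta_A]$, and contains $\theta_A$ if $H\neq\{0\}$. The operator $T$ is invertible, commutes with $\Theta$, and satisfies

$$T^*T=TT^*=(\cos\Theta)^{-2},\qquad T+T^*=2\operatorname{Id}. \tag{2.3}$$

**Definition 2.2 (form domain and form range).** *Set*

$$D_A=\{x\in X\mid(\exists c\geq0)(\forall(y,v)\in\operatorname{gra}A)\ \langle x,v\rangle^2\le c\langle y,v\rangle\},$$
$$R_A=\{u\in X^*\mid(\exists c\geq0)(\forall(y,v)\in\operatorname{gra}A)\ \langle y,u\rangle^2\le c\langle y,v\rangle\}.$$

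By the Riesz theorem, $x\in D$ and $u\in R$ if and only if there are vectors $\delta x,\rho u\in H$, necessarily unique, such that

$$\langle x,v\rangle=(Tjy|\delta x),\qquad\langle y,u\rangle=(jy|\rho u)\qquad\text{for all }(y,v)\in\operatorname{gra}A. \tag{2.4}$$

Hence $\delta$ and $\rho$ are closed linear operators. So $D$ and $R$ are Banach spaces under the norms $\|x\|+|\delta x|$ and $\|u\|+|\rho u|$. If $(x,u)\in\operatorname{gra}A$, then $\delta x=jx$ and $\rho u=Tjx$. Thus the continuous linear map

$$h_A\colon D\times R\to H\colon(x,u)\mapsto\rho u-T\delta x \tag{2.5}$$

vanishes on $\operatorname{gra}A$.

Let $D^0$ be the closure of $\operatorname{dom}A$ in $D$. We call $A$ *regular* if $D^0=D$. By (2.4) and continuity,

$$\langle x,u\rangle=(\delta x|\rho u)\qquad\text{on }(D^0\times R)\cup(D\times\operatorname{ran}A). \tag{2.6}$$

For $(x,u)\in D\times R$, we have $F_A(x,u)=\sup_{\zeta\in H}\big((T\zeta|\delta x)+(\zeta|\rho u)-|\zeta|^2\big)$. Using (2.3), this gives

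$$F_A(x,u)=\tfrac14|\rho u+T^*\delta x|^2=(\delta x|\rho u)+\tfrac14|h_A(x,u)|^2. \tag{2.7}$$

**Remark 2.3.** The factorization (2.2) is classical; see Browder and Gupta [10] and Kato [13, Chapter VI]. In Hilbert space, $D^0$ and $D$ are the form domains of the Friedrichs and Kreĭn–von Neumann extensions; see [1, 2]. We prove the properties we need directly.

**Lemma 2.4.** *$h_A(D^0\times R)=H$.*

*Proof.* Set $U=\{jy\mid y\in\operatorname{dom}A,\ \|y\|\le1\}$ and $V=\{\rho u\mid u\in R,\ \|u\|\le1\}$. Both sets are convex and symmetric. Take $\eta\in H\smallsetminus\{0\}$, and put $\alpha=\sup(\eta|TU)>0$ and $\beta=\sup(\eta|V)\geq0$.

If $\alpha<+\infty$, then $y\mapsto\alpha^{-1}(T^*\eta|jy)$ extends from $\operatorname{dom}A$ to some $u\in X^*$ of norm one. By (2.4), $u\in R$ and $\rho u=\alpha^{-1}T^*\eta$. Hence $\beta\ge|\eta|^2/\alpha$. So $\alpha+\beta\ge2|\eta|$ in all cases. By separation, the closure of $V-TU$ contains the ball of radius $2$.

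Now let $(y,u)\in\operatorname{dom}A\times R$ satisfy $\|y\|\le1$, $\|u\|\le1$, and $|h_A(y,u)|\le3$. Then

$$|jy|^2=\langle y,u\rangle-(h_A(y,u)|jy)\le1+3|jy|.$$

Thus $|jy|\le4$ and $|\rho u|\le3+4\|T\|$. So $h_A$ maps a bounded subset of the Banach space $D^0\times R$ onto a set whose closure contains a ball. The successive approximation step in the proof of the open mapping theorem yields surjectivity. ☐

**Lemma 2.5.** *The following are equivalent.*

(i) *$A$ is regular.*

(ii) *$\langle x,u\rangle=(\delta x|\rho u)$ on $D\times R$.*

(iii) *For some $c\ge0$, $\langle x,u\rangle\le c(|\delta x|^2+|\rho u|^2)$ on $D\times R$.*

*Proof.* Put $\gamma(x,u)=\langle x,u\rangle-(\delta x|\rho u)$. The implications (i)⇒(ii)⇒(iii) are clear from (2.6).

"(iii)⇒(ii)": For $a\in\operatorname{dom}A$ and $b^*\in\operatorname{ran}A$, (2.6) gives

$$\gamma(x,u)=\gamma(x-a,u-b^*)\le(c+1)\big(|\delta x-\delta a|^2+|\rho u-\rho b^*|^2\big).$$

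Both $\delta(\operatorname{dom}A)$ and $\rho(\operatorname{ran}A)$ are dense in $H$, so $\gamma\le0$. Since $\gamma$ is bilinear, $\gamma=0$.

"(ii)⇒(i)": Every continuous linear functional on $D$ has the form $x\mapsto\langle x,u\rangle-(\delta x|\eta)$, with $u\in X^*$ and $\eta\in H$. If it vanishes on $\operatorname{dom}A$, then $u\in R$ and $\rho u=\eta$. It then equals $\gamma(\cdot,u)=0$. ☐

**Proposition 2.6.** *Suppose that $A$ is maximal monotone. Then $A$ is regular, $\operatorname{gra}A=\ker h_A$, and $\operatorname{dom}F_A=D\times R$.*

*Proof.* Regularity follows from Fact 1.2, (2.7), and Lemma 2.5. On the subspace $\ker h_A\supseteq\operatorname{gra}A$, we have $\langle x,u\rangle=|\delta x|^2\ge0$. By maximality, $\ker h_A=\operatorname{gra}A$.

By (2.7), $D\times R\subseteq\operatorname{dom}F_A$. Conversely, let $F_A(x,u)<+\infty$. For $(y,v)\in\operatorname{gra}A$, scaling gives $(\langle x,v\rangle+\langle y,u\rangle)^2\le4F_A(x,u)|jy|^2$. So there is $\lambda\in H$ such that the continuous linear functional

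$$D\times R\to\mathbb R\colon(y,v)\mapsto\langle x,v\rangle+\langle y,u\rangle-(\lambda|\delta y)$$

vanishes on $\operatorname{gra}A=\ker h_A$. By Lemma 2.4 and the open mapping theorem, it equals $(\zeta|h_A(\cdot))$ for some $\zeta\in H$.

Taking $v=0$ gives $\langle y,u\rangle=(\lambda-T^*\zeta|\delta y)$, so $u\in R$. Taking $y=0$ gives $\langle x,v\rangle=(\zeta|\rho v)$, so $x\in D$. ☐

## 3. Closed forms.

Set $\omega_2\equiv1$. For $n\ge3$, define

$$\omega_n(t)=\frac{\sin nt}{2\cos t\,\sin(n-1)t}\quad(0<t\le\pi/n),\qquad\omega_n(0)=\frac n{2(n-1)}. \tag{3.1}$$

The identity $2\cos t\sin nt=\sin(n+1)t+\sin(n-1)t$ yields, for $n\geq2$,

$$\omega_{n+1}(t)=1-\frac1{4\,\omega_n(t)\cos^2t}\qquad\big(0\le t\le\pi/(n+1)\big). \tag{3.2}$$

For $n\ge3$, the function $\omega_n$ is continuous and vanishes only at $\pi/n$. By (3.2) and induction, it is strictly decreasing.

Suppose that $A$ is angle-bounded with $\theta_A\le\pi/n$, and put $\Omega_k=\omega_k(\Theta)$ for $2\le k\le n$. These operators are positive semidefinite. They are invertible for $k<n$, and also for $k=n$ if $\theta_A<\pi/n$.

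For $h\in H$, let $\mu_h$ be the spectral measure of $\Theta$ at $h$, so that $(f(\Theta)h|h)=\int f\,d\mu_h$. By the spectral theorem, with the convention $1/0=+\infty$,

$$\psi_{A,n}(h):=\sup_{\eta\in H}\big((h|\eta)-(\Omega_n\eta|\eta)\big)=\frac14\int\frac{d\mu_h}{\omega_n}. \tag{3.3}$$

The next identity is a form of the backward substitution used in [15, Proposition 9.4]. In the space $H$, all the operators involved commute, so the recursion reduces to (3.2).

**Lemma 3.1 (completing the squares).** *Let $n\ge3$ and $\theta_A\le\pi/n$. For $\eta_1,\dots,\eta_{n-1}\in H$ and $\eta_n=0$, set $E(\eta)=\sum_{i=1}^{n-1}(T\eta_i|\eta_i-\eta_{i+1})$. Then*

$$E(\eta)=(\Omega_n\eta_1|\eta_1)+\sum_{i=2}^{n-1}\Big|\Omega_{n+1-i}^{1/2}\big(\eta_i-\tfrac12\Omega_{n+1-i}^{-1}T\eta_{i-1}\big)\Big|^2. \tag{3.4}$$

*Proof.* Expand the squares. The mixed terms are $-(T\eta_{i-1}|\eta_i)$, as in $E$. For $i\le n-2$, the quadratic term in $\eta_i$ is given by the operator $\Omega_{n+1-i}+\frac14\Omega_{n-i}^{-1}T^*T$. This equals $\operatorname{Id}$, by (2.3) and (3.2). For $i=n-1$, it is given by $\Omega_2=\operatorname{Id}$. ☐

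**Proposition 3.2.** *Let $A$ be a monotone linear relation, let $n\ge3$, and suppose that $\theta_A>\pi/n$. Then $A$ is not $n$-cyclically monotone, and $F_{A,n}\equiv+\infty$.*

*Proof.* Put $\alpha=2\pi/n$, and take $(x,u),(y,v)\in\operatorname{gra}A$. For the points $(a_k,a_k^*)=\cos(k\alpha)(x,u)+\sin(k\alpha)(y,v)$, the sum in (1.2) equals

$$\tfrac n2\Big((1-\cos\alpha)\big(\langle x,u\rangle+\langle y,v\rangle\big)-\sin\alpha\,\big(\langle y,u\rangle-\langle x,v\rangle\big)\Big).$$

If this were always nonnegative, we would have

$$|\langle y,u\rangle-\langle x,v\rangle|\le\tan(\pi/n)\big(\langle x,u\rangle+\langle y,v\rangle\big).$$

Scaling the two points by $s$ and $1/s$ would then give (2.1) with $\theta=\pi/n$, which is impossible.

So some cycle in $\operatorname{gra}A$ has sum $-c<0$. This sum is invariant under translation, so we may assume that $(a_n,a_n^*)=(0,0)$. Now fix any $(x,u)\in X\times X^*$. Inserting the points $s(a_i,a_i^*)$ in (1.3) gives

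$$F_{A,n}(x,u)\ge cs^2+s\big(\langle x,a_{n-1}^*\rangle+\langle a_1,u\rangle\big).$$

Let $s\to+\infty$. ☐

**Proposition 3.3.** *Let $A$ be a monotone linear relation, let $n\ge3$, and suppose that $\theta_A\le\pi/n$. Then $A$ is $n$-cyclically monotone, $\operatorname{dom}F_{A,n}\subseteq D\times R$, and*

$$F_{A,n}(x,u)=(\delta x|\rho u)+\psi_{A,n}(h_A(x,u))\qquad\text{on }D\times R.$$

*Proof.* After a translation making $(a_n,a_n^*)=(0,0)$, the sum in (1.2) is $E(ja_1,\dots,ja_{n-1})$. It is nonnegative by (3.4).

Suppose that $F_{A,n}(x,u)<+\infty$. In (1.3), let the first point be $s(y,v)\in\operatorname{gra}A$, and let the others be zero. Then $s\langle y,u\rangle-s^2\langle y,v\rangle\le F_{A,n}(x,u)$ for all $s\in\mathbb R$, so $u\in R$. Using the last point instead of the first gives $x\in D$.

Now let $(x,u)\in D\times R$. By (2.2), (2.4), and the density of $j(\operatorname{dom}A)$,

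$$F_{A,n}(x,u)=\sup_{\zeta_i\in H}\ \sum_{i=1}^{n-2}(T\zeta_i|\zeta_{i+1}-\zeta_i)+(T\zeta_{n-1}|\delta x-\zeta_{n-1})+(\zeta_1|\rho u).$$

The substitution $\zeta_i=\delta x+\eta_i$ turns the expression being maximized into

$$(\delta x|\rho u)+(h_A(x,u)|\eta_1)-E(\eta).$$

By (3.4), the minimum of $E$ for fixed $\eta_1$ is $(\Omega_n\eta_1|\eta_1)$. Now apply (3.3). ☐

Together with Lemma 2.5 and Proposition 2.6, these propositions prove our first main result.

**Theorem 3.4 (closed form).** *Let $A\colon X\to2^{X^*}$ be a monotone linear relation, and let $n\ge3$.*

(i) *If $\theta_A>\pi/n$, then $A$ is not $n$-cyclically monotone, and $F_{A,n}\equiv+\infty$.*

(ii) *If $\theta_A\le\pi/n$, then $A$ is $n$-cyclically monotone, and $F_{A,n}=+\infty$ outside $D_A\times R_A$. For $(x,u)\in D_A\times R_A$ and $h=\rho u-T\delta x$,*

$$F_{A,n}(x,u)=(\delta x|\rho u)+\int_{[0,\theta_A]}\frac{\cos t\,\sin(n-1)t}{2\sin nt}\,d\mu_h(t). \tag{3.5}$$

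*In particular, $\operatorname{dom}F_{A,n}=D_A\times R_A$ when $\theta_A<\pi/n$.*

(iii) *If, in (ii), $A$ is maximal monotone, then $(\delta x|\rho u)=\langle x,u\rangle$.*

By (2.7) and Proposition 2.6, items (ii) and (iii) also hold for $n=2$ when $A$ is maximal monotone and angle-bounded. The criterion $\theta_A\le\pi/n$ for $n$-cyclic monotonicity of linear operators is known; see Asplund [3] and Shiu [14].

**Example 3.5 (continuous operators).** Let $X$ be a Hilbert space. Let $A\colon X\to X$ be continuous, linear, monotone, and angle-bounded, with symmetric part $A_+$ and skew part $A_\circ$. Then we may take

$$H=\overline{\operatorname{ran}}\,A_+,\qquad j=\sqrt{A_+},\qquad A_\circ=\sqrt{A_+}\,K\sqrt{A_+}.$$

Moreover, $D=X$ and $R=\operatorname{ran}\sqrt{A_+}$. The vector $h_A(x,u)$ is the solution $h\in H$ of $\sqrt{A_+}\,h=u-Ax$.

Suppose that $A_+$ is invertible and that $\theta_A<\pi/n$. Put $Z=A_+^{-1}A_\circ$ and $p_k(z)=\sum_{i\ge0}\binom k{2i+1}z^{2i}$. Then

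$$F_{A,n}(x,u)=\langle x,u\rangle+\tfrac12\big\langle u-Ax,\ p_{n-1}(Z)\,p_n(Z)^{-1}A_+^{-1}(u-Ax)\big\rangle.$$

Indeed, $Z=A_+^{-1/2}KA_+^{1/2}$. Since $K^2=-\tan^2\Theta$, the operator $p_k(K)$ is the function $\sin kt/(\sin t\cos^{k-1}t)$ of $\Theta$.

**Example 3.6 (rotators).** Let $Q_\theta$ be the planar rotator by $\theta$, where $0<|\theta|<\pi/2$. Then $j=\sqrt{\cos\theta}\,\operatorname{Id}$ and $\Theta=|\theta|\operatorname{Id}$. For $|\theta|<\pi/n$, (3.5) becomes

$$G_{Q_\theta,n}(x,u)=\frac{\sin(n-1)\theta}{2\sin n\theta}\,\|u-Q_\theta x\|^2. \tag{3.6}$$

For $|\theta|=\pi/n$, it gives the indicator function of the graph. Thus the formulas of [5, Theorem 7.8] correspond to an angle operator with a one-point spectrum.

**Corollary 3.7 (comparison of orders).** *Let $n\ge3$, and let $A$ be a maximal monotone linear relation with $\theta_A<\pi/n$. Then*

$$\frac{2(n-1)}n\,G_{A,2}\le G_{A,n}\le\frac1{\omega_n(\theta_A)}\,G_{A,2}. \tag{3.7}$$

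*The first inequality is an identity if and only if $A$ is symmetric, i.e., $\theta_A=0$.*

*Proof.* All three functions are $+\infty$ outside $D\times R$. On $D\times R$, we have $G_{A,2}=\frac14|h|^2$ and $G_{A,n}=\frac14(\Omega_n^{-1}h|h)$, where $h=h_A(x,u)$. Now use Lemma 2.4 and the fact that $\omega_n$ is strictly decreasing. ☐

The identity for symmetric relations is Yao's formula [16, Theorem 3.10]. The conjugates can be computed as well.

**Corollary 3.8 (conjugate).** *Let $n\ge3$, and let $A$ be a maximal monotone linear relation with $\theta_A\le\pi/n$. Then $F_{A,n}^*(u,x)=+\infty$ for $(x,u)\in(X\times X^*)\smallsetminus(D\times R)$. For $(x,u)\in D\times R$ and $h=h_A(x,u)$,*

$$F_{A,n}^*(u,x)=\langle x,u\rangle+\int\frac{\cos t\,\sin(n-1)t}{2\sin(n-2)t}\,d\mu_h(t).$$

*In particular, if $\Theta=(\pi/N)\operatorname{Id}$ for an integer $N\ge n$, then $F_{A,n}^*(u,x)=F_{A,N+2-n}(x,u)$ on $X\times X^*$.*

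*Proof.* Since $F_{A,n}=\langle\cdot,\cdot\rangle$ on $\operatorname{gra}A$, we have $F_{A,n}^*(u,x)\ge F_A(x,u)$. Proposition 2.6 gives the first claim.

On $D\times R$, put $\ell=h+2\delta x$. Then $\langle x,u\rangle=\frac14|\ell|^2-\frac14|h|^2$. Let $\ell'$ and $h'$ correspond in the same way to $(y,v)\in D\times R$. By polarization and Theorem 3.4,

$$\langle y,u\rangle+\langle x,v\rangle-F_{A,n}(y,v)=\tfrac12(\ell|\ell')-\tfrac14|\ell'|^2-\tfrac12(h|h')-\tfrac14\int(\omega_n^{-1}-1)\,d\mu_{h'}.$$

By Lemma 2.4, $h'$ is arbitrary. For fixed $h'$, adding points of $\operatorname{gra}A$ moves $\ell'$ through a dense set. Hence the supremum is

$$\tfrac14|\ell|^2+\tfrac14\int\frac{\omega_n}{1-\omega_n}\,d\mu_h=\langle x,u\rangle+\tfrac14\int\frac{d\mu_h}{1-\omega_n}.$$

It remains to note that $1-\omega_n(t)=\sin(n-2)t/(2\cos t\sin(n-1)t)$. The last claim follows from $\sin(\pi-s)=\sin s$. ☐

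## 4. The higher-order Fitzpatrick functions of a sum.

From now on,

$$A\text{ and }B\text{ are angle-bounded maximal monotone linear relations, and }C=A+B.$$

By Theorem 3.4, angle-boundedness is automatic when $A$ and $B$ are $n$-cyclically monotone for some $n\ge3$.

Symbols without a subscript $A$, $B$, or $C$ now refer to the direct sum. Thus $H=H_A\oplus H_B$ and $K=K_A\oplus K_B$, and likewise for $T$, $\Theta$, $\Omega_n$, and $\psi_n$. We also set

$$jy=(j_Ay,j_By),\qquad\delta x=(\delta_Ax,\delta_Bx),\qquad\rho(v,w)=(\rho_Av,\rho_Bw),$$

for $y\in\operatorname{dom}C$, $x\in D_A\cap D_B$, and $(v,w)\in R_A\times R_B$. Direct sums of this kind are also used to study form sums of sectorial relations [12].

Let $M$ be the closure of $j(\operatorname{dom}C)$ in $H$, and let $P$ be the orthogonal projector onto $M$. By (2.2), we may identify

$$H_C=M,\qquad j_C=j,\qquad K_C=PK|_M,\qquad T_C=PT|_M.$$

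In particular, $\theta_C\le\max\{\theta_A,\theta_B\}$.

**Definition 4.1 (coherence).** *$A$ and $B$ are* coherent *if $K(M)\subseteq M$.*

Since $K$ is skew, coherence implies that $M$ reduces $K$. In that case $\Theta_C=\Theta|_M$, and therefore

$$\psi_{C,n}=\psi_n|_M\qquad\text{whenever }\theta_A,\theta_B\le\pi/n. \tag{4.1}$$

For $n=2$, (4.1) holds without coherence, because both sides equal $\frac14|\cdot|^2$.

**Lemma 4.2.** *The following hold.*

(i) *$D_C^0\subseteq D_A\cap D_B\subseteq D_C$, and $\delta x=\delta_Cx\in M$ for $x\in D_C^0$.*

(ii) *$R_A+R_B\subseteq R_C$, and $\rho_C(v+w)=P\rho(v,w)$.*

(iii) *Let $n\ge2$ and $\theta_A,\theta_B\le\pi/n$. For $(x,u)\in D_C^0\times R_C$, put $h=h_C(x,u)$ and*

$$\Sigma(x,u)=\{\rho(v,w)-T\delta x\mid v\in R_A,\ w\in R_B,\ v+w=u\}.$$

*Then $\Sigma(x,u)\subseteq h+M^\perp$, and*

$$G_{C,n}(x,u)=\psi_{C,n}(h),\qquad\Phi_n(x,u)-\langle x,u\rangle=\inf_{h'\in\Sigma(x,u)}\psi_n(h'). \tag{4.2}$$

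*Proof.* (i): If $x\in D_A\cap D_B$, then $\langle x,y^*\rangle=(Tjy|\delta x)$ for all $(y,y^*)\in\operatorname{gra}C$. Hence $x\in D_C$. If $x\in D_C^0$, there are $y_k\in\operatorname{dom}C$ with $y_k\to x$ and $jy_k\to\delta_Cx$. The claim follows because $\delta_A$ and $\delta_B$ are closed.

(ii): For $y\in\operatorname{dom}C$, we have $\langle y,v+w\rangle=(jy|\rho(v,w))$.

(iii): By (i) and (ii), $P(\rho(v,w)-T\delta x)=\rho_Cu-T_C\delta_Cx=h$. The formulas (4.2) follow from Theorem 3.4, (2.6), (2.7), and Proposition 2.6. ☐

**Proposition 4.3 (necessity).** *Let $n\ge3$ and $\theta_A,\theta_B\le\pi/n$. If $(S_n)$ holds, then $A$ and $B$ are coherent.*

*Proof.* Take $h\in M$. By Lemma 2.4, applied to $C$, we have $h=h_C(x,u)$ for some $(x,u)\in D_C^0\times R_C$. Every $h'\in\Sigma(x,u)$ satisfies $Ph'=h$. So $(S_n)$, (4.2), and (3.3) give

$$\sup_{\eta\in M}\big((h|\eta)-(\Omega_{C,n}\eta|\eta)\big)\ge\sup_{\eta\in M}\big((h|\eta)-(\Omega_n\eta|\eta)\big).$$

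Both quadratic forms are continuous and convex on $M$. Taking conjugates, we obtain

$$(\Omega_{C,n}\eta|\eta)\le(\Omega_n\eta|\eta)\qquad\text{for all }\eta\in M. \tag{4.3}$$

Take $\eta_1\in M$, and define $\eta_i=\frac12\Omega_{C,n+1-i}^{-1}T_C\eta_{i-1}\in M$ for $2\le i\le n-1$. The value $E(\eta)$ is the same whether it is computed with $T_C$ or with $T$. By (3.4) for $T_C$ and by (4.3),

$$E(\eta)=(\Omega_{C,n}\eta_1|\eta_1)\le(\Omega_n\eta_1|\eta_1).$$

Hence every square in (3.4) for $T$ vanishes. The last one gives $T\eta_{n-2}=2\eta_{n-1}\in M$.

The map $\eta_1\mapsto\eta_{n-2}$ is a bijection of $M$; it is the identity when $n=3$. Therefore $T(M)\subseteq M$, that is, $K(M)\subseteq M$. ☐

**Proposition 4.4 (sufficiency).** *Let $n\ge3$ and $\theta_A,\theta_B\le\pi/n$. Suppose that $A$ and $B$ are coherent, and that $\operatorname{dom}A-\operatorname{dom}B$ is closed or $\operatorname{ran}C=X^*$. Then $(S_n)$ holds, and the infimum in (1.4) is attained.*

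*Proof.* We first check that $C$ is maximal monotone. In the first case, this is Fact 1.3. In the second case, let $(x,u)$ be monotonically related to $\operatorname{gra}C$, and choose $y$ with $u\in Cy$. For $(z,z^*)\in\operatorname{gra}C$ and $s\in\mathbb R$, we have $\langle x-y-sz,-sz^*\rangle\ge0$. Thus $\langle x-y,z^*\rangle=0$ for all $z^*\in X^*$, and so $x=y$.

By Proposition 2.6, $C$ is regular. In view of (1.4), it suffices to consider $(x,u)\in\operatorname{dom}F_{C,n}\subseteq D_C^0\times R_C$. Put $h=h_C(x,u)$. By (4.1) and (4.2), it is enough to show that $h\in\Sigma(x,u)$.

If $\operatorname{dom}A-\operatorname{dom}B$ is closed, then Fact 1.3 and (4.2) with $n=2$ provide $h'\in\Sigma(x,u)$ with $|h'|=|h|$. Since $Ph'=h$, we get $h'=h$.

If $\operatorname{ran}C=X^*$, write $u=v+w$ with $v\in Ay$ and $w\in By$. Then $h'=T(jy-\delta x)$ belongs to $\Sigma(x,u)$. By coherence it also belongs to $M$, so again $h'=h$. ☐

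We have proved the following.

**Theorem 4.5 (sum formula of order $n\ge3$).** *Let $n\ge3$, and let $A$ and $B$ be maximal monotone, $n$-cyclically monotone linear relations on a real Banach space. Suppose that $\operatorname{dom}A-\operatorname{dom}B$ is closed or that $A+B$ is surjective. Then*

$$F_{A+B,n}=\Phi_n\quad\Longleftrightarrow\quad A\text{ and }B\text{ are coherent}.$$

*In this case, the infimum defining $\Phi_n$ is attained.*

**Remark 4.6.**

(i) Symmetric relations are coherent, since $K=0$. So Theorem 4.5 contains the finite-order statement of [16, Theorem 3.15] for $n\ge3$.

(ii) Coherence does not involve $n$. Under the hypotheses of Theorem 4.5, $(S_n)$ is therefore equivalent to $(S_3)$.

(iii) If one of two monotone linear relations is not $n$-cyclically monotone, then $\Phi_n\equiv+\infty$. By Theorem 3.4, $(S_n)$ then holds exactly when their sum is not $n$-cyclically monotone.

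In the setting of [5, Corollary 5.6], the criterion is purely algebraic.

**Corollary 4.7.** *Let $X$ be a Hilbert space, and let $n\ge3$. Let $A,B\colon X\to X$ be continuous, linear, and $n$-cyclically monotone, with $\operatorname{ran}(A_++B_+)$ closed. Then $(S_n)$ holds if and only if*

$$(\forall x\in X)(\exists z\in X)\qquad A_\circ x=A_+z\quad\text{and}\quad B_\circ x=B_+z.$$

*If $A_+$ and $B_+$ are invertible, this says that $A_+^{-1}A_\circ=B_+^{-1}B_\circ$.*

*Proof.* Both operators are maximal monotone with full domain. Since $j^*j=A_++B_+$ has closed range, $M=j(X)$. By Example 3.5 and the injectivity of $\sqrt{A_+}$ on $H_A$, the equation $K_Aj_Ax=j_Az$ is equivalent to $A_\circ x=A_+z$. The same holds for $B$. Apply Theorem 4.5. ☐

For instance, let $n\geq3$ and $|\alpha|,|\beta|\le\pi/n$. The rotators $Q_\alpha$ and $Q_\beta$ satisfy $(S_n)$ only when $\alpha=\beta$, although they always satisfy $(S_2)$. The next result shows that rotators are the worst case.

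**Theorem 4.8 (sharp reverse inequality).** *Let $n\ge3$ and $0<\theta<\pi/n$. Suppose that $\theta_A,\theta_B\le\theta$ and that $\operatorname{dom}A-\operatorname{dom}B$ is closed. Then*

$$G_{A+B,n}\le\Phi_n-\langle\cdot,\cdot\rangle\le\kappa\,G_{A+B,n},\qquad\text{where}\quad\kappa=\frac{n\cos\theta\,\sin(n-1)\theta}{(n-1)\sin n\theta}.$$

*The constant $\kappa$ cannot be decreased, even for $X=\mathbb R^2$.*

*Proof.* The first inequality is (1.4). Using (3.7) for $A$ and $B$, then Fact 1.3, and then (3.7) for $C$, we obtain

$$\Phi_n-\langle\cdot,\cdot\rangle\le\frac{\Phi_2-\langle\cdot,\cdot\rangle}{\omega_n(\theta)}=\frac{G_{C,2}}{\omega_n(\theta)}\le\frac{\omega_n(0)}{\omega_n(\theta)}\,G_{C,n}=\kappa\,G_{C,n}.$$

For $A=Q_\theta$ and $B=Q_{-\theta}$, we have $C=2\cos\theta\operatorname{Id}$. By (3.6) and (3.5),

$$\Phi_n(0,u)=\frac{\sin(n-1)\theta}{4\sin n\theta}\|u\|^2\qquad\text{and}\qquad G_{C,n}(0,u)=\frac{n-1}{4n\cos\theta}\|u\|^2.$$

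For $u\ne0$, the quotient is $\kappa$. ☐

## 5. Sums without a constraint qualification.

We keep the notation of Section 4. The closedness of $\operatorname{dom}A-\operatorname{dom}B$ will now be replaced by conditions that are also necessary. The key step is a density lemma.

**Lemma 5.1.** *Suppose that $X$ is reflexive, $C$ is regular, and $R_C=R_A+R_B$. Then $N=\{\rho(v,-v)\mid v\in R_A\cap R_B\}$ is a dense subspace of $M^\perp$.*

*Proof.* Lemma 4.2(ii) gives $N\subseteq M^\perp$. Let $\xi\in M^\perp$ be orthogonal to $N$.

The addition map $R_A\times R_B\to R_C$ is continuous and surjective, hence open. The continuous functional $(v,w)\mapsto(\xi|\rho(v,w))$ vanishes on its kernel, so it induces a continuous functional on $R_C$. The map $u\mapsto(u,\rho_Cu)$ embeds $R_C$ in $X^*\times M$. By the Hahn–Banach theorem and reflexivity, there are $z\in X$ and $\eta\in M$ such that

$$(\xi|\rho(v,w))=\langle z,v+w\rangle+(\eta|\rho_C(v+w))\qquad\text{for all }(v,w)\in R_A\times R_B.$$

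By Lemma 4.2(ii), this says that $\langle z,v+w\rangle=(\xi-\eta|\rho(v,w))$.

Take first $w=0$ and $v\in\operatorname{ran}A$, and then $v=0$ and $w\in\operatorname{ran}B$. By (2.4), $z\in D_A\cap D_B$ and $\delta z=\xi-\eta$. Since $C$ is regular, Lemma 4.2(i) yields $\delta z\in M$. Hence $\xi\in M\cap M^\perp=\{0\}$. ☐

**Theorem 5.2.** *Let $X$ be reflexive, let $n\ge2$, and let $A$ and $B$ be maximal monotone linear relations with $\theta_A,\theta_B<\pi/n$.*

(i) *For $n=2$, the formula $(S_2)$ holds if and only if $R_{A+B}=R_A+R_B$ and the closure of $A+B$ is maximal monotone.*

(ii) *For $n\ge3$, the formula $(S_n)$ holds if and only if $R_{A+B}=R_A+R_B$, the sum $A+B$ is regular, and $A$ and $B$ are coherent.*

*Proof.* Let $\overline C$ be the relation whose graph is the closure of $\operatorname{gra}C$. It is monotone and angle-bounded, and it has the same adjoint and the same Fitzpatrick function as $C$.

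"⇒": By Theorem 3.4 and Proposition 2.6,

$$\Phi_n\ge\langle\cdot,\cdot\rangle\qquad\text{and}\qquad\operatorname{dom}\Phi_n=(D_A\cap D_B)\times(R_A+R_B).$$

Since $\theta_C<\pi/n$, (2.7) and (3.5) give $\{0\}\times R_C\subseteq\operatorname{dom}F_{C,n}$. So $(S_n)$ and Lemma 4.2(ii) imply that $R_C=R_A+R_B$ and $F_{C,n}\ge\langle\cdot,\cdot\rangle$.

Let $n=2$. If $(x,u)\in\operatorname{gra}C^*$, then $0=F_C(x,-u)\ge-\langle x,u\rangle$. Thus $C^*$ is monotone, and $\overline C$ is maximal monotone by Fact 1.4.

Let $n\ge3$. The integrand in (3.5) is bounded on $[0,\theta_C]$. So the inequality $F_{C,n}\ge\langle\cdot,\cdot\rangle$ implies Lemma 2.5(iii), and $C$ is regular. Coherence follows from Proposition 4.3.

"⇐": We first claim that $C$ is regular and that $\operatorname{dom}F_{C,n}\subseteq D_C\times R_C$. For $n\ge3$, this follows from the hypothesis and Theorem 3.4. For $n=2$, Proposition 2.6 gives

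$$\operatorname{dom}F_C=D_{\overline C}\times R_{\overline C}\subseteq D_C\times R_C.$$

Moreover, $F_C\ge\langle\cdot,\cdot\rangle$ by Fact 1.2. Hence $C$ is regular, by (2.7) and Lemma 2.5.

Now take $(x,u)\in\operatorname{dom}F_{C,n}$, and put $h=h_C(x,u)$. Since $R_C=R_A+R_B$, the set $\Sigma(x,u)$ is nonempty, and so it is a translate of $N$. By Lemmas 4.2(iii) and 5.1, it is dense in $h+M^\perp$.

The function $\psi_n$ is continuous, because $\Omega_n$ is invertible. Therefore (4.2) and (4.1) yield

$$\Phi_n(x,u)-\langle x,u\rangle\le\psi_n(h)=\psi_{C,n}(h)=G_{C,n}(x,u).$$

Together with (1.4), this proves $(S_n)$. ☐

**Corollary 5.3.** *Let $X$ be reflexive, and let $A$ and $B$ be angle-bounded maximal monotone linear relations. If $A+B$ is surjective, then $(S_2)$ holds.*

*Proof.* The sum is maximal monotone, as shown in the proof of Proposition 4.4. Moreover, $X^*=\operatorname{ran}C\subseteq R_A+R_B\subseteq R_C$. Apply Theorem 5.2(i). ☐

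In particular, two positive selfadjoint operators on a Hilbert space with a surjective sum satisfy $(S_n)$ for every $n\ge2$, whether or not $\operatorname{dom}A-\operatorname{dom}B$ is closed.

In the counterexamples of [7], the sum is not maximal monotone. The next example shows that maximality of the sum does not suffice, so the range condition in Theorem 5.2 cannot be omitted.

**Example 5.4.** *There are positive selfadjoint operators $A$ and $B$ on a Hilbert space such that $\operatorname{dom}A=\operatorname{dom}B$, the sum $A+B$ is selfadjoint, and $(S_n)$ fails for every $n\ge2$.*

*Proof.* Let $X$ be the $\ell^2$-sum of copies of $\mathbb R^2$ indexed by $k\ge1$. Put $a_k=(1/k,k)^{\mathsf T}$ and $b_k=(1/k,-k)^{\mathsf T}$. Let $A=\bigoplus_ka_ka_k^{\mathsf T}$ and $B=\bigoplus_kb_kb_k^{\mathsf T}$, with their maximal domains. Both domains equal $\{x\mid\sum_kk^4x_{k,2}^2<+\infty\}$. The sum

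$$C=\bigoplus_k\operatorname{diag}(2k^{-2},2k^2)$$

is selfadjoint on this domain.

Let $u_k=(k^{-2},0)$. By the Cauchy–Schwarz inequality, $\langle y,u\rangle^2\le\frac12\big(\sum_kk^{-2}\big)\langle y,Cy\rangle$ on $\operatorname{dom}C$. So $u\in R_C$.

Suppose that $u=v+w$ with $v\in R_A$ and $w\in R_B$. Then $v\perp\ker A$ and $w\perp\ker B$, so $v_k\in\mathbb Ra_k$ and $w_k\in\mathbb Rb_k$. This forces $v_k=a_k/(2k)$. Its second coordinate is $1/2$ for every $k$, contradicting $v\in X$. Hence $F_{C,n}(0,u)<+\infty=\Phi_n(0,u)$. ☐

**Remark 5.5.** Two limits of these results should be noted. First, suppose that $n\ge3$, that $\operatorname{dom}A-\operatorname{dom}B$ is not closed, and that $A+B$ is not surjective. If the larger angle equals $\pi/n$, or if $X$ is not reflexive, we have shown that coherence is necessary for $(S_n)$, but we have not obtained a full characterization. Second, Theorem 5.2(i) does not cover relations that fail to be angle-bounded.
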